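# A Leverage-Calibrated Perturbation Method for Linear Regression with Incoherent High-Dimensional Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perturbation resampling refits a regression estimate with random observation weights $G_i$ of mean one and variance one. This prescription can fail when the leverages $h_i$ are not negligible, and we ask what should replace it. We consider linear models with independent sub-Gaussian errors and a fixed, incoherent design: the leverages are bounded away from one but may differ freely, and the off-diagonal entries of the hat matrix are polynomially small. The answer is that $(G_i-1)/\{1+h_i(G_i-1)\}$ should have mean zero and variance $1/(1-h_i^2)$. One solution keeps observation $i$ with probability $(1+h_i)/2$. Under equal error variances, independent bounded weights of this kind are consistent for the maximum of polynomially many contrasts, provided each observation has polynomially small influence on each contrast. Under eigenvalue, signal strength and tuning conditions, they give asymptotically exact simultaneous regions for one-step SCAD estimates, even when the number of nonzero coefficients is proportional to the sample size. On a two-stratum design the two equations are also necessary, up to scale, and no single weight distribution is consistent. With unequal error variances, no weights independent of the responses are always consistent. Weighted complementary half-samples nevertheless recover the covariance when the leverages are at most a constant less than $1/2$.

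KEY WORDS: High dimensional regression; Leverage; Random weighting; Regularized estimation; Simultaneous confidence regions.

## 1. INTRODUCTION

Regression models built from panels of biological markers often remain large after variable selection. Subjects with unusual marker profiles then have substantial leverage, while others have little. Procedures such as the SCAD (Fan and Li 2001; Zou and Li 2008) and the adaptive LASSO (Zou 2006) supply point estimates for these models, and it is convenient to obtain interval estimates by running the same procedures on reweighted data.

Minnier, Tian and Cai (2010), extending Jin, Ying and Wei (2001), justified this approach in fixed dimension. They allow any independent and identically distributed (i.i.d.) positive weights with mean one and variance one. Their own simulations indicate that these two moments are not the whole story. With 20 covariates and 100 observations, their perturbed least squares intervals cover about 90% of the time at nominal level 95%, although no selection is involved.

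Much of the theory in growing dimension keeps the fitted model small relative to the sample size $n$. Mammen (1993) treated the pairs bootstrap when $p^{1+\delta}/n\to0$. Das, Gregory and Lahiri (2019) obtained second-order accuracy for a modified perturbation of the adaptive LASSO, and Ng and Newton (2022) studied the randomly weighted LASSO, both with $o(n^{1/2})$ nonzero coefficients. For $p$ proportional to $n$, El Karoui and Purdom (2018) found the expected resampling variance of least squares under a Gaussian design and tuned the weight distribution to $p/n$; see Clarté et al. (2024) for regularized fits. El Karoui and Purdom stressed that their correction depends on the model generating the covariates, and suggested that a universal correction may be difficult to find.

For fixed designs, Wu (1986) and Dereziński and Warmuth (2018) obtained exact moment formulas by weighting or sampling whole subsets according to determinants. Niu et al. (2025) used leverages to reduce the bias of the inverse of a subsampled Gram matrix. These results concern moments rather than the resampling distribution. Under equal error variances one can also abandon reweighting and resample rescaled residuals (Bickel and Freedman 1983). To our knowledge, no distributional consistency theorem has been available for an independently reweighted objective on fixed designs with unequal, nonvanishing leverages.

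In this paper, we show that for incoherent designs each weight needs to depend only on the leverage of its own observation, through two explicit equations. No model for the covariates is used. Section 2 gives the procedures and the conditions under which they are consistent. Section 3 compares the theory with published simulations. Section 4 presents a design on which the equations are necessary and every fixed i.i.d. scheme fails. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2. RESAMPLING PROCEDURES

Let $y=X\beta_0+\varepsilon$, where $X$ is a nonrandom $n\times p$ matrix of rank $p$ with rows $x_i^\top$. Put $H=X(X^\top X)^{-1}X^\top$ and $h_i=H_{ii}$. For nonnegative weights $G=\operatorname{diag}(G_1,\dots,G_n)$, the least squares estimate and its perturbed version are
$$\tilde\beta=(X^\top X)^{-1}X^\top y,\qquad \tilde\beta^*=(X^\top GX)^{-1}X^\top Gy .$$
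The latter is defined arbitrarily if the inverse does not exist. When only observation $i$ is reweighted, the change in the estimate is proportional to
$$T_i=\frac{G_i-1}{1+h_i(G_i-1)}. \tag{1}$$
We call the weights *calibrated* if
$$E\,T_i=0,\qquad E\,T_i^2=\frac1{1-h_i^2},\qquad i=1,\dots,n. \tag{2}$$
At $h_i=0$ this is the usual requirement of mean one and variance one.

A simple solution of (2) is
$$G_i=2\ \text{ with probability }\ \frac{1+h_i}{2},\qquad G_i=0\ \text{ otherwise}. \tag{3}$$
The perturbed estimate is then ordinary least squares on the retained observations. The probabilities in (3) are the marginals of volume sampling of size $(n+p)/2$ (Dereziński and Warmuth 2018), but here the observations are retained independently. A strictly positive solution takes the value $(5-h_i)/(2-h_i)$ with probability $4(1+h_i)/(13-5h_i)$, and $(1-h_i)/(3-h_i)$ otherwise.

### 2.1 Regularity Conditions

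Throughout, $c,C$ and $\eta$ are positive constants not depending on $n$. The values of $c$ and $C$ may change between occurrences. Put $\mu=n^{-\eta}$.

**C1.** The design is incoherent: $\max_i h_i\le1-c$ and $\max_{i\ne j}|H_{ij}|\le\mu$.

**C2.** The errors are independent with mean zero, variances $\sigma_i^2\ge c$, and $E\exp(\varepsilon_i^2/C)\le2$. We write $\Sigma=\operatorname{diag}(\sigma_i^2)$.

**C3.** The weights are calibrated, lie in $[0,C]$, and are independent of each other and of $y$.

A contrast can be written $v^\top\tilde\beta=a^\top y$ with $a=X(X^\top X)^{-1}v$. We call it *regular* if $\|a\|_\infty\le\mu\|a\|$. We call a vector *flat* if $\|a\|\le1$ and $\|a\|_\infty\le\mu$.

C1 and regularity involve only the observed design, and they allow very unequal leverages. For example, let $x_i\sim N(0,t_i\Omega)$ independently, with $\Omega$ nonsingular, arbitrary $t_i\in[c,C]$, and $p\le(1-c)n$. For any $\eta<1/2$, with probability tending to one, C1 holds and any polynomial number of prespecified contrasts are regular. To see this, transform to $\Omega=I$. With probability tending to one, all the matrices $A_i=\sum_{j\ne i}x_jx_j^\top$ have eigenvalues of order $n$. Now use
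$$\frac{h_i}{1-h_i}=x_i^\top A_i^{-1}x_i,\qquad H_{ij}=(1-h_i)x_i^\top A_i^{-1}x_j,\qquad a_i=(1-h_i)x_i^\top A_i^{-1}v,$$
together with normal tail bounds in $x_i$.

### 2.2 Least Squares Estimates

An event holds *with overwhelming probability* if, for every $D$, its probability exceeds $1-n^{-D}$ for large $n$. We write $\xi\prec t_n$ if, for every $\epsilon>0$, $\xi$ is defined and $|\xi|\le n^\epsilon t_n$ with overwhelming probability. Our bounds are uniform given the constants in the assumptions, so polynomially many of them hold simultaneously.

Let $Q=X(X^\top GX)^{-1}X^\top$, and for $a$ in the column space of $X$ let $b(a)=GQa-a$. Then $X^\top b(a)=0$ and
$$v^\top(\tilde\beta^*-\tilde\beta)=b(a)^\top\varepsilon .$$
The following lemma describes $b(a)$ for weights that satisfy the first equation in (2), whether or not they satisfy the second.

**Lemma 1.** *Assume C1. Let the $G_i\ge0$ be independent, with $|T_i|\le C$, $ET_i=0$ and $\nu_i=ET_i^2$. Suppose that $\nu_ih_i(1-h_i)\le r$ for a constant $r<1$. For $0\le\sigma_i^2\le C$, let $s$ be the unique solution of*
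$$s_i=\nu_i\Big\{\sum_j(I-H)_{ij}^2\,\sigma_j^2+\sum_{j\ne i}H_{ij}^2\,s_j\Big\},\qquad i=1,\dots,n. \tag{4}$$
*Then, for nonrandom flat $a,\tilde a$ in the column space of $X$ and any nonrandom unit vector $u$,*

1. $\|Q\|\prec1$;
2. $u^\top b(a)\prec\mu$ *and* $a^\top Q\tilde a-a^\top\tilde a\prec\mu$;
3. $b(a)^\top\Sigma\, b(\tilde a)-\sum_is_ia_i\tilde a_i\prec\mu$.

Since $\sum_{j\neq i}H_{ij}^2=h_i(1-h_i)$, the right side of (4) is a contraction in the maximum norm, and $s$ is bounded. If $\sigma_i\equiv\sigma$, then $s_i\equiv\sigma^2$ solves (4) exactly when $\nu_i(1-h_i^2)=1$ for every $i$. This is why a correction made one observation at a time can serve all regular contrasts. Weights satisfying C3 meet the assumptions of the lemma, because $\nu_ih_i(1-h_i)=h_i/(1+h_i)\le1/2$.

**Theorem 1.** *Assume C1–C3 and equal error variances. Let $v_1,\dots,v_d$, with $d\le n^C$, be regular contrasts scaled so that $\operatorname{var}(v_j^\top\tilde\beta)=1$. Then, in probability,*
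$$\sup_t\Big|P\Big\{\max_jv_j^\top(\tilde\beta^*-\tilde\beta)\le t\ \Big|\ y\Big\}-P\Big\{\max_jv_j^\top(\tilde\beta-\beta_0)\le t\Big\}\Big|\to0 .$$

The case $d=1$ covers a single contrast. Including both $v_j$ and $-v_j$ covers two-sided simultaneous inference.

### 2.3 Regularized Estimates

Let $\hat\beta^*$ minimize the one-step objective
$$\frac1{2n}\sum_{i=1}^nG_i(y_i-x_i^\top\beta)^2+\sum_{j=1}^p p'_{\lambda_n}(|\check\beta_j^*|)\,|\beta_j|. \tag{5}$$
The initial estimate $\check\beta^*$ is least squares with weights $G_i+c_0$. Here $c_0\ge0$ is any constant that keeps these weights bounded away from zero; $c_0=0$ is allowed for the strictly positive weights above. The unperturbed estimate $\hat\beta$ corresponds to $G=I$.

To resample, compute the leverages $\hat h_i$ of the model selected by $\hat\beta$. Draw the $G_i$ independently from $F_{\hat h_i}$, where $\{F_h\}$ is a fixed family of uniformly bounded laws satisfying (2) at leverage $h$, such as (3). Repeat this $M$ times to obtain $\hat\beta^*_1,\dots,\hat\beta_M^*$.

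We use the regions of Minnier et al. (2010). Let $\hat{\mathcal A}^*$ contain the coordinates whose proportion of zero replicates is below a threshold in $(0,1)$. Let $\hat\sigma_j^{*2}=M^{-1}\sum_m(\hat\beta^*_{mj}-\hat\beta_j)^2$, and let $\gamma_\alpha$ be the empirical $1-\alpha$ quantile of $\max_{j\in\hat{\mathcal A}^*}|\hat\beta_{mj}^*-\hat\beta_j|/\hat\sigma_j^*$. The simultaneous region is
$$\mathrm{CR}^{*\mathrm{Sim}}=\prod_{j\notin\hat{\mathcal A}^*}\{0\}\times\prod_{j\in\hat{\mathcal A}^*}\big(\hat\beta_j-\gamma_\alpha\hat\sigma_j^*,\ \hat\beta_j+\gamma_\alpha\hat\sigma_j^*\big).$$

Write $\mathcal A=\{j:\beta_{0j}\ne0\}$, $p_0=|\mathcal A|\ge1$ and $\beta_{\min}=\min_{j\in\mathcal A}|\beta_{0j}|$.

**C4.** The eigenvalues of $X^\top X/n$ lie in $[c,C]$. The design $X_{\mathcal A}$ satisfies C1, and each of its coefficients is a regular contrast.

**C5.** The function $p'_{\lambda_n}$ is nonrandom, nonnegative and nonincreasing, with
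$$p'_{\lambda_n}(n^{-1/2+\eta})\ge n^{-1/2+\eta},\qquad p_0^{1/2}\,p'_{\lambda_n}(\beta_{\min}/2)\le n^{-1/2-\eta}.$$

For SCAD with the usual shape parameter 3.7, C5 holds for every $p_0$ if $n^{-1/2+\eta}\le\lambda_n\le\beta_{\min}/7.4$. For the adaptive LASSO, take $p'_{\lambda_n}(t)=\lambda_n^{1+\gamma}t^{-\gamma}$ with $\lambda_n=n^{-1/2+\eta}$ and $\eta$ small, and suppose $\beta_{\min}\ge c$. Then C5 holds for every $p_0\le n$ if $\gamma>1$, and for $p_0\le n^{1-7\eta}$ if $\gamma=1$.

**Theorem 2.** *Assume C2, C4, C5, equal error variances and $(\log n)^5\le M\le n^C$. With probability tending to one, $\hat\beta$ and all $M$ replicates have support $\mathcal A$. Moreover,*
$$P(\beta_0\in\mathrm{CR}^{*\mathrm{Sim}})\to1-\alpha .$$
*Uniformly over $j\in\mathcal A$, the normal interval $\hat\beta_j\pm z_{1-\alpha/2}\hat\sigma_j^*$ and the equal-tailed quantile interval also have limiting coverage $1-\alpha$.*

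### 2.4 Unequal Error Variances

For calibrated weights, (4) makes $s_i$ a weighted average of the error variances, with weight at least $(1-h_i)/(1+h_i)$ on $\sigma_i^2$. The sandwich variance is therefore recovered when the leverages vanish. When they do not, the remaining error cannot in general be removed by another choice of weights.

Say that resampling is *consistent* for a contrast $v$ if $X^\top GX$ is invertible with probability tending to one and the conditional law of $v^\top(\tilde\beta^*-\tilde\beta)/\operatorname{sd}(v^\top\tilde\beta)$ converges weakly to $N(0,1)$ in probability.

**Proposition 1.** *For each $h\in(0,1)$, there is a sequence of designs satisfying C1 with $\max_i|h_i-h|\to0$, a regular contrast, and two normal error distributions satisfying C2, such that no weights independent of $y$ are consistent under both. The weights may have any joint law.*

The covariance can still be estimated from two perturbations with disjoint supports. Assign each observation to one of two halves by a fair coin. Let $G^+$ and $G^-$ give the observations in their respective halves the weights
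$$\frac{2(1-\hat h_i)}{1-2\hat h_i}, \tag{6}$$
and give the other observations weight zero. If some $\hat h_i\ge1/2$, define the weights arbitrarily. Let $(\hat\beta_m^+,\hat\beta_m^-)$ be the resulting minimizers of (5) for $M$ independent splits, and set
$$\hat V=-\frac1M\sum_{m=1}^M(\hat\beta_m^+-\hat\beta)(\hat\beta_m^--\hat\beta)^\top .$$
Let $V$ be the covariance matrix of the least squares estimate based on $X_{\mathcal A}$.

**Theorem 3.** *Assume C2, C4, C5 and $(\log n)^5\le M\le n^C$, and let the leverages of $X_{\mathcal A}$ be at most $1/2-c$. Then*
$$\max_{j,k\in\mathcal A}\frac{|\hat V_{jk}-V_{jk}|}{(V_{jj}V_{kk})^{1/2}}=o_P\Big(\frac1{\log n}\Big),$$
*and $(\hat\beta_j-\beta_{0j})/\hat V_{jj}^{1/2}$ converges in law to $N(0,1)$ uniformly over $j\in\mathcal A$.*

The bound $1/2$ is intrinsic to this construction. The equation $ET_i=0$ says that $E\{G_i/(1-h_i+h_iG_i)\}=1$, which forces $P(G_i>0)>h_i$ for each of the two halves. The same bound appears for the analytic variance estimator of Cattaneo, Jansson and Newey (2018), while the leave-one-out estimator of Jochmans (2022) allows larger leverages. Products over disjoint subsamples were used for U-statistics by Wang and Lindsay (2014). The role of (6) is to center each half-sample fit at the full-sample fit.

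## 3. NUMERICAL COMPARISON

Suppose that all leverages equal $h$, the errors have equal variances, and the weights are i.i.d. and positive. A common rescaling of the weights does not change $\tilde\beta^*$, so we may arrange that $ET_i=0$. By (4), the ratio of the limiting resampling variance to the true variance is
$$\rho=\frac{(1-h)\nu}{1-h(1-h)\nu},\qquad \nu=ET_i^2. \tag{7}$$
This agrees with the Gaussian design formula of El Karoui and Purdom (2018).

Table 1 evaluates (7) for the exponential weights used by Minnier et al. (2010). The reported values are averages of the nine least squares entries for each $n$, with $p=20$, in their Tables 1 and 3. Their leverages are only approximately equal, so the comparison is illustrative. We have run no new simulations.

**Table 1.** Exponential weights and nominal 95% intervals.

| $n$ | $h=p/n$ | $\rho^{1/2}$ | Reported s.e./s.d. | Limiting coverage (%) | Reported coverage (%) |
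|---|---|---|---|---|---|
| 400 | 0.05 | 0.96 | 0.94 | 93.9 | 93.3 |
| 200 | 0.10 | 0.92 | 0.92 | 92.9 | 92.3 |
| 100 | 0.20 | 0.87 | 0.84 | 91.1 | 90.3 |

The limit accounts for most of the reported undercoverage. For calibrated weights, $\rho=1$ in every row.

## 4. EXAMPLE: TWO STRATA WITH A COMMON INTERCEPT

Fix $0<\kappa_1<\kappa_2<1$. Consider two strata of size $N=n/2$, where $N$ is a power of two. They share an intercept, and stratum $j$ has $\lfloor\kappa_jN\rfloor$ covariates of its own, which vanish in the other stratum. These covariates are nonconstant columns of a Sylvester–Hadamard matrix, chosen as in Appendix A.5 so that C1 holds. The leverages in stratum $j$ are equal and tend to $\kappa_j$, and all coefficients are regular contrasts.

**Theorem 4.** *In this design, let the errors be standard normal. Let the weights be independent of each other and of $y$, with law $F_j$ on $[0,\infty)$ in stratum $j$. Assume that $F_j$ does not depend on $n$ and that $F_j(\{0\})<1-\kappa_j$. Then resampling is consistent for the intercept and for one slope from each stratum if and only if, after all weights are divided by one common constant, $F_j$ satisfies (2) at leverage $\kappa_j$ for $j=1,2$. This never happens when $F_1=F_2$.*

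The condition on $F_j(\{0\})$ asks that each stratum retain a larger fraction of its observations than its ratio of covariates to observations.

For illustration, take $\kappa_1=0.1$ and $\kappa_2=0.5$. Using (3) at the average leverage retains every observation with probability 0.65. The two slopes then have variance ratios 0.64 and 2.33, and their 95% quantile intervals have limiting coverage 88.2% and 99.7%. The perturbed intercept is also miscentered, since it gives the first stratum a share of 0.67 instead of one half. Retaining observations with probabilities 0.55 and 0.75 in the two strata removes all three errors in the limit.

## 5. DISCUSSION

The two equations in (2) have separate roles. The first centers the perturbed fit at the original fit, and the second gives it the right spread. Theorem 4 shows that tuning a common weight distribution cannot in general achieve both when leverages differ.

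Our results are for squared error loss and a correctly specified mean. Theorems 2 and 3 use a nonrandom tuning parameter and a lower bound on the nonzero coefficients. They do not cover BIC tuning, and they do not address coefficients of order $n^{-1/2}$, for which the impossibility results of Pötscher and Schneider (2009) are relevant.

Some restriction on the off-diagonal entries of $H$ is also needed. If every pair of observations has its own intercept, then $h_i=1/2$ and (3) deletes each pair with probability $1/16$, leaving its intercept undetermined. Designs with such small groups require a different construction.

## APPENDIX

### A.1 Justification of Lemma 1

We introduce the weights one at a time, in random order, and follow the resulting approximate martingales. Elimination in random order was analyzed with martingales by Kyng and Sachdeva (2016), and martingale flows for resolvents were used by von Soosten and Warzel (2019). The equation $ET_i=0$ is the analogue of the coherent potential condition of Soven (1967). Notation introduced in this subsection is local to it.

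**Reduction.** Let $K=H-\operatorname{diag}(h_i)$, with columns $K_i$. Then $\|K\|\le1$, each $K_i$ is flat, and $\nu_i\|K_i\|^2\le r$. Put $T=\operatorname{diag}(T_i)$ and $D=G-I$. We have
$$I+KT=(I+HD)\operatorname{diag}(1+h_iD_{ii})^{-1},\qquad \det(I+HD)=\frac{\det(X^\top GX)}{\det(X^\top X)}.$$
When these matrices are invertible, define the symmetric matrix $\Gamma=T(I+KT)^{-1}=D(I+HD)^{-1}$. Since $Q=(I+HD)^{-1}H$ and $(I+HD)^{-1}=I-H\Gamma$,
$$Q=H-H\Gamma H,\qquad b(a)=(I-H)\Gamma a .$$
Let $B=(I-H)\Sigma(I-H)$, so that (4) reads $s_k=\nu_k(B_{kk}+\sum_iK_{ik}^2s_i)$. By polarization, it suffices to prove that, for flat $a$ and $\|u\|\le C$,
$$\|\Gamma\|\prec1,\qquad u^\top\Gamma a\prec\mu,\qquad a^\top\Gamma B\Gamma a-\sum_is_ia_i^2\prec\mu. \tag{A.1}$$

**The process.** Reveal the $T_i$ in an independent, uniformly random order. At a given stage let $U$ be the set of unrevealed indices and $m=|U|$. Define $\Gamma$ at that stage by replacing $T_i$ with zero for $i\in U$, and put
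$$R=I-K\Gamma,\qquad\Psi=RK,\qquad\phi_k=R^\top e_k=e_k-\Gamma K_k,\qquad\psi_k=\Psi e_k .$$
Here $R$ is the current value of $(I+KT)^{-1}$, the matrix $\Psi$ is symmetric, and the rows of $\Gamma$ indexed by $U$ vanish.

The next index $k$ is uniform on $U$. Let a superscript $+$ denote the next state, so that $U^+=U\setminus\{k\}$. With $\tau=T_k/(1+T_k\Psi_{kk})$, the Sherman–Morrison formula gives
$$\Gamma^+=\Gamma+\tau\phi_k\phi_k^\top,\qquad R^+=R-\tau\psi_k\phi_k^\top,\qquad\Psi^+=\Psi-\tau\psi_k\psi_k^\top. \tag{A.2}$$

Set $\omega=(\log n)^{-2}$, $w_m=m/n+\omega$ and $\delta_m=w_m/m$. Then $\sum_{m=1}^n\delta_m=1+o(1)$. Let $q$ be the smallest even integer exceeding $4\log n/\log\log n$, and let $\mathcal V=\{a,K_1,\dots,K_n\}$. We monitor
$$\Lambda^q=\sum_{f\in\mathcal V}\sum_{i\in U}(Rf)_i^q,\qquad J=\begin{pmatrix}\Psi_{UU}&\omega R_{U\cdot}\\ \omega R_{U\cdot}^\top&-\omega^2\Gamma\end{pmatrix},\qquad Y(f)=\frac{\|(Rf)_U\|^2}{w_m}+\omega\|\Gamma f\|^2 .$$
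Fix $\epsilon\in(0,\eta/8)$ and $r'\in(r,1)$. Put $L=3/(1-r')$ and $\theta=n^{7\epsilon}\mu$. Call a state *good* if
$$\Lambda\le n^\epsilon\mu,\qquad\|J\|\le n^\epsilon,\qquad\max_{f\in\mathcal V}Y(f)\le L .$$
The initial state is good for large $n$, because $\{n(n+1)\}^{1/q}\le2(\log n)^{1/2}$. We stop the process at the first state that is not good.

In a good state, $|\Psi_{ik}|\le\Lambda$ for $i,k\in U$, so the next state is well defined. Conditionally on the past and on $k$,
$$|\tau|\le C,\qquad|E\tau|\le C\Lambda,\qquad|E\tau^2-\nu_k|\le C\Lambda. \tag{A.3}$$
A good state also has $\|\Gamma\|+\|R\|+\|\Psi\|\le n^{2\epsilon}$. Finally, $\|\phi_k\|^2=1+\|\Gamma K_k\|^2$ for $k\in U$, and hence
$$w_m^{-1}\|(\psi_k)_U\|^2+\omega\|\phi_k\|^2=Y(K_k)+\omega. \tag{A.4}$$
Expectations in the four steps below are conditional on the past, at a good state.

We will repeatedly use the following observation. Suppose each increment of a stopped real process is a predictable term plus a term bounded in absolute value by $\xi_k$, where the $\xi_k$ are predictable and $\sum_{k\in U}\xi_k^2\le\theta^2$. Its martingale part then has jumps at most $2\theta$ and total conditional variance at most $\theta^2(1+\log n)$. For a martingale started at zero, with jumps at most $A$ and total conditional variance at most $W$, Freedman's (1975) inequality bounds the probability of ever reaching absolute value $t$ by $2\exp\{-t^2/(2W+2At)\}$. Thus, with overwhelming probability,
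$$\text{the martingale part is at most }\theta(\log n)^2\text{ in absolute value at all times.} \tag{A.5}$$

**Step 1: the entries.** Write $x=Rf$, so that $x_i^+=x_i-\tau\Psi_{ik}x_k$. For $i\in U$ we have $|\tau\Psi_{ik}|\le1/q$, and Taylor's theorem gives
$$(x_i^+)^q\le x_i^q-q\tau x_i^{q-1}\Psi_{ik}x_k+Cq^2\Psi_{ik}^2(x_i^q+x_k^q).$$
The bound on $Y$ implies $\sum_{k\in U}\Psi_{ik}^2\le Lw_m$ and $\sum_{k\in U}|\Psi_{ik}x_k|\le Lw_m$. By Hölder's inequality,
$$\Lambda\sum_{f\in\mathcal V}\sum_{i\in U}|(Rf)_i|^{q-1}\le\{n(n+1)\}^{1/q}\Lambda^q\le q\Lambda^q .$$
Sum the Taylor bound over $i$ and $f$, average over $k$, and use (A.3). Removing $k$ from $U$ only decreases the sum, so
$$E(\Lambda^+)^q\le(1+Cq^2\delta_m)\Lambda^q .$$
By the maximal inequality for nonnegative supermartingales, $\Lambda$ ever exceeds $n^\epsilon\mu$ with probability at most $n(n+1)e^{Cq^2}n^{-\epsilon q}$. This is eventually smaller than every power of $1/n$, since $q\to\infty$ and $q=o(\log n)$.

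**Step 2: the operator norm.** Let $\zeta$ be the column of $J$ indexed by $k\in U$. By (A.2), $J^+$ is a principal submatrix of $J-\tau\zeta\zeta^\top$. By (A.4), $\|\zeta\|^2\le Cw_m$.

Fix an even integer $\ell\ge4$ and expand $\operatorname{tr}(J-\tau\zeta\zeta^\top)^\ell$. The term linear in $\tau$ is $-\ell\tau(J^{\ell+1})_{kk}$. Given $k$, its mean is at most $C\ell\Lambda\|J\|(J^\ell)_{kk}\le C\ell w_m(J^\ell)_{kk}$.

A term of degree $j\ge2$ has the form $(-\tau)^j\prod_{i=1}^j\zeta^\top J^{t_i}\zeta$, with $t_i\ge0$ and $\sum t_i=\ell-j$. It vanishes if $\zeta=0$. Otherwise define $\varrho\ge0$ by
$$\|\zeta\|^2\varrho^{\ell-2}=\zeta^\top J^{\ell-2}\zeta=(J^\ell)_{kk}.$$
Hölder's inequality gives $|\zeta^\top J^t\zeta|\le\|\zeta\|^2\varrho^t$ for $0\le t\le\ell-2$. Jensen's inequality gives $(J^\ell)_{kk}\ge\|\zeta\|^\ell$, so $\varrho\ge\|\zeta\|$. The product is therefore bounded in absolute value by
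$$\|\zeta\|^{2j}\varrho^{\ell-j}\le\|\zeta\|^j(J^\ell)_{kk}\le C_\ell w_m(J^\ell)_{kk}.$$
Passing to a principal submatrix does not increase a Schatten norm. Averaging over $k$ yields
$$E\operatorname{tr}(J^+)^\ell\le(1+C_\ell\delta_m)\operatorname{tr}J^\ell .$$
Hence $\|J\|$ ever exceeds $n^\epsilon$ with probability at most $C_\ell n^{1-\epsilon\ell}$, and $\ell$ is arbitrary.

**Step 3: the lengths.** Again write $x=Rf$. By (A.2),
$$Y^+(f)=\frac{\|x_U\|^2-x_k^2}{w_{m-1}}+\omega\|\Gamma f\|^2+\tau x_kz_k+\tau^2x_k^2\Big\{\frac{\sum_{i\in U^+}\Psi_{ik}^2}{w_{m-1}}+\omega\|\phi_k\|^2\Big\},$$
where $z_k=2\omega(R\Gamma f)_k-2w_{m-1}^{-1}\sum_{i\in U\setminus\{k\}}\Psi_{ki}x_i$ satisfies $\|z_U\|\le n^{5\epsilon}$.

The terms free of $\tau$ have mean at most $Y(f)$, because $(1-1/m)w_m\le w_{m-1}$. The linear term has mean at most $\theta/m$, by (A.3) and the Cauchy–Schwarz inequality. By (A.3) and (A.4), the quadratic term has mean at most
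$$\delta_mY(f)\{\bar Y+o(1)\},\qquad\text{where }\ \bar Y=\max_k\nu_kY(K_k).$$
Since $|x_k|\le\Lambda$ and $\|x_U\|\le C$, (A.5) applies with $\xi_k=C(\omega^{-1}x_k^2+|x_kz_k|)$.

Index the states by $m$. With overwhelming probability, for all $f\in\mathcal V$ and all states up to and including the stopping state,
$$Y_m(f)\le\|f\|^2+o(1)+\sum_{m'>m}\delta_{m'}Y_{m'}(f)\,\bar Y_{m'} .$$
Taking $f=K_k$ and multiplying by $\nu_k$ gives $\bar Y_m\le r'+\sum_{m'>m}\delta_{m'}\bar Y_{m'}^2$. Put $t_m=\sum_{m'>m}\delta_{m'}\le1+o(1)$. A left Riemann sum of an increasing function is at most its integral, so induction gives
$$\bar Y_m\le\frac{r'}{1-r't_m},\qquad Y_m(f)\le\frac2{1-r't_m}<L .$$

Steps 1–3 show that, with overwhelming probability, every state is good. At the final state this proves invertibility and the first bound in (A.1).

**Step 4: linear and quadratic forms.** The increment of $u^\top\Gamma f$ is $\tau(Ru)_kx_k$. Its mean is at most $\theta/m$ in absolute value, and (A.5) applies. Thus, with overwhelming probability,
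$$|u^\top\Gamma f|\le C\theta(\log n)^2\quad\text{at all times.} \tag{A.6}$$
This proves the second bound in (A.1), since $\epsilon$ is arbitrarily small. We also use (A.6) for the $n$ pairs $(u,f)=(Be_k,K_k)$.

For the third bound, define
$$Z(f)=f^\top\Gamma B\Gamma f+\sum_{i\in U}s_i(Rf)_i^2-\sum_is_if_i^2 .$$
It starts at zero, and the final value of $Z(a)$ is the quantity to be bounded. The increment of $Z(f)$ is
$$-s_kx_k^2+2\tau x_k\Big\{(RB\Gamma f)_k-\sum_{i\in U^+}s_i\Psi_{ki}x_i\Big\}+\tau^2x_k^2\Big\{\phi_k^\top B\phi_k+\sum_{i\in U^+}s_i\Psi_{ik}^2\Big\}.$$
As a vector indexed by $k\in U$, the first expression in braces has norm at most $Cn^{4\epsilon}$. The second is at most $Cn^{4\epsilon}$ in absolute value. So (A.5) applies. The second expression also equals
$$B_{kk}+\sum_is_iK_{ik}^2+Z(K_k)-2(Be_k)^\top\Gamma K_k-s_k\Psi_{kk}^2 .$$
By (4), $\nu_k$ times the sum of its first two terms is $s_k$. This cancels the term $-s_kx_k^2$ in the mean, up to the error in (A.3). Using (A.6), the mean increment is therefore bounded in absolute value by
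$$C\delta_m\Big\{\max_{f\in\mathcal V}|Z(f)|+\theta(\log n)^2\Big\}+\frac\theta m .$$
The discrete Gronwall inequality and (A.5) give $\max_f|Z(f)|\le C\theta(\log n)^2$ at all times, with overwhelming probability. This completes the proof of (A.1). ∎

### A.2 Justification of Theorem 1

We use three published results, in the following forms. Assume C2, and let $Z$ be a centered normal vector with unit variances and dimension $d\le n^C$.

**(F1)** Suppose nonrandom vectors $f_j$ satisfy $\|f_j\|_\infty\le n^{-c}$ and $|f_j^\top\Sigma f_k-\operatorname{cov}(Z_j,Z_k)|\le n^{-c}$. Then the Kolmogorov distance between $\max_jf_j^\top\varepsilon$ and $\max_jZ_j$ tends to zero, at a rate depending only on the constants (Chernozhukov, Chetverikov and Kato 2017, Proposition 2.1; 2015, Theorem 2).

**(F2)** $\sup_tP(t<\max_jZ_j\le t+\delta)\le C\delta(\log n)^{1/2}$ (Nazarov's inequality; Chernozhukov et al. 2017, Lemma A.1).

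**(F3)** For nonrandom $A$, $|\varepsilon^\top A\varepsilon-\operatorname{tr}(A\Sigma)|\le C\|A\|_F\log n$ with probability at least $1-n^{-3}$ (the Hanson–Wright inequality; Rudelson and Vershynin 2013).

We may take $\sigma=1$, so that the contrasts correspond to flat unit vectors $a_j$. Let $F$ be the distribution function of $\max_jZ_j$ when $\operatorname{cov}(Z_j,Z_k)=a_j^\top a_k$. By (F1), $F$ approximates the sampling distribution in the theorem uniformly.

Let $b_{jm}$ be $b(a_j)$ computed from the $m$th independent set of weights. Lemma 1, with $s_i\equiv1$, gives
$$\|b_{jm}\|_\infty\prec\mu,\qquad b_{jm}^\top b_{km}-a_j^\top a_k\prec\mu,\qquad b_{jm}^\top b_{km'}\prec\mu\quad(m\ne m'). \tag{A.7}$$
The first bound uses $u=e_i$. For the last, condition on the $m'$th set of weights and take $u$ proportional to $b_{km'}$.

Put $W_m=\max_jb_{jm}^\top\varepsilon$. Apply (F1) conditionally on the weights, first to $d$ vectors and then to $2d$. Uniformly in $t$,
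$$P(W_1\le t)=F(t)+o(1),\qquad P(W_1\le t,\,W_2\le t)=F(t)^2+o(1). \tag{A.8}$$
Since $W_1$ and $W_2$ are independent given $y$, it follows that $\sup_tE\{P(W_1\le t\mid y)-F(t)\}^2\to0$. The function $F$ is continuous. Applying this bound on a finite grid of its quantiles, and using monotonicity, gives convergence uniformly in $t$. ∎

By (A.8), the same argument applies to the empirical distribution function of $W_1,\dots,W_M$ whenever $M\to\infty$.

### A.3 Justification of Theorem 2

First consider bounded weights that are independent of $y$ and satisfy the assumptions of Lemma 1 for $X_{\mathcal A}$. This includes $G=I$. Let $\beta^\circ$ be the weighted least squares estimate on $\mathcal A$, padded with zeros, and let $A=X_{\mathcal A}^\top GX_{\mathcal A}/n$. Lemma 1 and C4 give $\|A^{-1}\|\prec1$. Conditioning on the weights and using sub-Gaussian tails, we obtain
$$\|\check\beta^*-\beta_0\|_\infty+\|\beta^\circ-\beta_0\|_\infty+\|n^{-1}X^\top G(y-X\beta^\circ)\|_\infty\prec n^{-1/2}.$$
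Indeed, each coordinate is a linear form in $\varepsilon$ whose coefficient vector has norm $\prec n^{-1/2}$.

C5 implies $\beta_{\min}/2>n^{-1/2+\eta}$. With overwhelming probability, the penalty coefficients in (5) are therefore at least $n^{-1/2+\eta}$ off $\mathcal A$, and they have Euclidean norm at most $n^{-1/2-\eta}$ on $\mathcal A$.

Let $\bar\beta$ minimize (5) among vectors vanishing off $\mathcal A$. Its stationarity equation gives $\|\bar\beta-\beta^\circ\|\le\|A^{-1}\|n^{-1/2-\eta}$. Every coordinate of the gradient of the loss at $\bar\beta$ is then $\prec n^{-1/2}$, which is strictly below the penalty coefficients off $\mathcal A$. Since $A$ is positive definite, $\bar\beta$ is the unique minimizer of (5). Thus, with overwhelming probability,
$$\operatorname{supp}(\hat\beta^*)=\mathcal A,\qquad\text{and}\qquad\|\hat\beta^*-\beta^\circ\|\prec n^{-1/2-\eta}. \tag{A.9}$$

In particular, $\hat\beta$ selects $\mathcal A$ with overwhelming probability. Generate the weights by applying quantile functions to independent uniform variables. On that event they coincide with weights calibrated to $X_{\mathcal A}$, which are independent of $y$. We may work with the latter, and a union bound gives (A.9) for all replicates. Hence $\hat{\mathcal A}^*=\mathcal A$ with probability tending to one.

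Take $\sigma=1$, and let $a_j$ be the flat unit vector for coefficient $j\in\mathcal A$. Since $V_{jj}$ is of order $1/n$, (A.9) gives
$$\frac{\hat\beta_j-\beta_{0j}}{V_{jj}^{1/2}}-a_j^\top\varepsilon\prec\mu,\qquad\frac{\hat\beta^*_{mj}-\hat\beta_j}{V_{jj}^{1/2}}-b_{jm}^\top\varepsilon\prec\mu. \tag{A.10}$$
By (A.7), with overwhelming probability the matrix $M^{-1}\sum_mb_{jm}b_{jm}^\top$ has trace $1+O(\mu^{1/2})$ and squared Frobenius norm at most $C/M+\mu$. Thus (F3), (A.10) and $M\ge(\log n)^5$ yield
$$\max_{j\in\mathcal A}\big|\hat\sigma_j^{*2}/V_{jj}-1\big|=o_P(1/\log n). \tag{A.11}$$

Now apply Appendix A.2 to the vectors $\pm a_j$, $j\in\mathcal A$. The empirical $1-\alpha$ quantile $\gamma'$ of the $W_m$ satisfies $F(\gamma')\to1-\alpha$ in probability, and $\gamma'=O_P\{(\log n)^{1/2}\}$. By (A.10) and (A.11), $\gamma_\alpha-\gamma'=o_P\{(\log n)^{-1/2}\}$. So (F2) gives $F(\gamma_\alpha)\to1-\alpha$ in probability.

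In the same way, $\hat W=\max_{j\in\mathcal A}|\hat\beta_j-\beta_{0j}|/\hat\sigma_j^*$ differs from $\max_j|a_j^\top\varepsilon|$ by $o_P\{(\log n)^{-1/2}\}$. Hence $F(\hat W)$ is asymptotically uniform, and $P(\hat W<\gamma_\alpha)\to1-\alpha$. The claims for individual intervals follow from the case $d=1$, (A.10), (A.11) and the symmetry of the normal law. ∎

### A.4 Justification of Theorem 3

For the weights (6) computed from $X_{\mathcal A}$, $T_i=\pm1/(1-h_i)$ with equal probabilities. Thus $ET_i=0$, and $\nu_ih_i(1-h_i)=h_i/(1-h_i)$ is bounded away from one. Lemma 1 and (A.9) apply to each half. As in Appendix A.3, we may replace the regularized estimates by least squares estimates on $\mathcal A$, with standardized errors $\prec\mu$.

Let $a_j$ be the flat unit vector for coefficient $j$, and let $b_{jm}^\pm$ be its perturbation vectors for split $m$. The vectors $a_j+b_{jm}^+$ and $a_k+b_{km}^-$ have disjoint supports, and $\Sigma$ is diagonal. Therefore
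$$-(b_{jm}^+)^\top\Sigma b_{km}^-=a_j^\top\Sigma a_k+a_j^\top\Sigma b_{km}^-+(b_{jm}^+)^\top\Sigma a_k .$$
The last two terms are $\prec\mu$ by Lemma 1.

Put $A_{jk}=-M^{-1}\sum_mb_{jm}^+(b_{km}^-)^\top$. We have shown that $\operatorname{tr}(A_{jk}\Sigma)-a_j^\top\Sigma a_k\prec\mu$. With overwhelming probability, Lemma 1 bounds all the norms $\|b_{jm}^\pm\|$ by $C$, and inner products between different splits are $\prec\mu$. Hence $\|A_{jk}\|_F^2\le C/M+\mu$. By (F3) and a union bound,
$$\max_{j,k}|\varepsilon^\top A_{jk}\varepsilon-a_j^\top\Sigma a_k|=o_P(1/\log n).$$
Since $a_j^\top\Sigma a_j\ge c$, this is the first assertion. The second follows from (F1) with $d=1$. ∎

### A.5 Justification of Theorem 4 and Proposition 1

**The designs.** Fix $\kappa\in(0,1)$. From the Sylvester–Hadamard matrix of order $N$, take the constant column and a uniformly chosen set of $\lfloor\kappa N\rfloor$ other columns. The hat matrix has constant diagonal tending to $\kappa$. For two distinct rows, the products of their entries over all nonconstant columns sum to $-1$. Hoeffding's inequality for sampling without replacement and a union bound show that some choice makes all off-diagonal entries $O\{(\log N/N)^{1/2}\}$. We fix such a choice.

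**Proof of Theorem 4.** For $G\sim F_j$, let
$$\chi_j(g,h)=E\,\frac{G-g}{(1-h)g+hG}.$$
This is the mean of (1) for the weight $G/g$ at leverage $h$. It is continuous, and strictly decreasing in $g$. For $h$ near $\kappa_j$ it is positive for small $g$, because $F_j(\{0\})<1-h$, and it is negative for large $g$. So it has a unique root $g_j(h)$, which is continuous in $h$. Write $g_j=g_j(\kappa_j)$, and let $\rho_j$ be the value of (7) for $G/g_j$ at leverage $\kappa_j$. The condition in the theorem is equivalent to $g_1=g_2$ and $\rho_1=\rho_2=1$.

First give each stratum its own intercept. The design is then block diagonal, with leverages $\kappa_{jn}\to\kappa_j$. Dividing the weights in stratum $j$ by $g_j(\kappa_{jn})$ leaves this fit unchanged and makes $ET_i=0$. The $T_i$ are bounded because the leverages stay away from zero and one. For a weight $G$ with $ET=0$ at leverage $h$,
$$1-h(1-h)ET^2=E\,\frac{G}{(1-h+hG)^2}>0 .$$
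By continuity, Lemma 1 applies for large $n$, and $s_i\to\rho_j$ in stratum $j$.

Let $b$ and $Q$ refer to this block diagonal design with the original weights. For flat $a,\tilde a$ in the column space of block $j$, we have $a^\top Q\tilde a=a^\top\tilde a/g_j+o_P(1)$. The form vanishes across blocks. The argument with two replicates in Appendix A.2 shows that the conditional law of $b(a)^\top\varepsilon$ approaches $N(0,\sum_is_ia_i^2)$ weakly in probability. If this variance tends to zero, the same conclusion follows from Chebyshev's inequality.

Let $u_j$ be $N^{-1/2}$ times the indicator of stratum $j$, and put $f=u_1-u_2$. A common intercept is the constraint $f^\top X\beta=0$. Imposing it subtracts $ff^\top/2$ from the hat matrix, so C1 is preserved. By the formula for constrained least squares, the weighted estimate of $a^\top X\beta$ becomes
$$\Big[a+b(a)-\frac{a^\top Qf}{f^\top Qf}\{f+b(f)\}\Big]^\top y .$$

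For a slope in stratum $j$, $a$ is a normalized Hadamard column orthogonal to $f$, and the ratio tends to zero in probability. The standardized perturbation therefore has conditional limit $N(0,\rho_j)$. Consistency for both slopes is equivalent to $\rho_1=\rho_2=1$.

For the intercept take $a=u_1$, and put $\pi=g_1/(g_1+g_2)$. The ratio tends to $1-\pi$, and the unweighted estimate is $(u_1+u_2)^\top y/2$, with variance $1/2$. The perturbation equals
$$(\pi-\tfrac12)f^\top\varepsilon+b\{\pi u_1+(1-\pi)u_2\}^\top\varepsilon+o_P(1).$$
Here $f^\top\varepsilon=f^\top y$ is determined by the data and has law $N(0,2)$. When $\rho_1=\rho_2=1$, the second term has conditional limit $N\{0,\pi^2+(1-\pi)^2\}$. Consistency for the intercept then holds exactly when $\pi=1/2$, that is, when $g_1=g_2$.

Finally, suppose that $F_1=F_2$. Calibration at $\kappa_1$ requires this law to be nondegenerate. Then $\partial\chi_1/\partial h=-ET^2<0$, so the same $g$ cannot be a root at both $\kappa_1$ and $\kappa_2$. ∎

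**Proof of Proposition 1.** Let $H_0$ be the hat matrix constructed above with $N=n$ and $\kappa=h$. Choose a set $S$ of $\lceil n^{1/4}\rceil$ observations, and add the column $a=|S|^{-1/2}1_S$ to the design. The entrywise bound on $H_0$ gives $\|(H_0)_{SS}-hI\|\to0$. It also shows that $w=(I-H_0)a$ satisfies $\|w\|^2\to1-h$ and $\|w\|_\infty=O(n^{-1/8})$. The new hat matrix $H_0+ww^\top/\|w\|^2$ therefore satisfies C1 with $\eta=1/8$, its leverages tend uniformly to $h$, and $a^\top y$ is a regular contrast.

Let $\Sigma_1=I$, and let $\Sigma_2$ be diagonal with entries 1 on $S$ and 2 elsewhere. The contrast has variance one under both. If resampling is consistent under $N(0,\Sigma_l)$, then $b=b(a)$ satisfies
$$E\exp(-t^2b^\top\Sigma_lb/2)\to e^{-t^2/2}\quad\text{for all }t,$$
and so $b^\top\Sigma_lb\to1$ in probability.

However, $H_0b=0$ for every choice of weights. Thus
$$\|b_S\|^2\le\|(I-H_0)_{SS}\|\,\|b\|^2=\{1-h+o(1)\}\|b\|^2,$$
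which gives $b^\top\Sigma_2b\ge\{1+h-o(1)\}\,b^\top\Sigma_1b$. The two limits cannot both equal one. ∎
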